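# A Short Proof of the Recurrence Inequality for Network Greedy Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of the recurrence inequality of Zaki, Venkitaraman, Chatterjee and Rasmussen for network greedy pursuit. The proof starts from the definition of the restricted isometry property (RIP). One identity controls both the error and the residual of a least-squares fit, so the identification step needs no analysis of its own. All the original bounds follow, with smaller constants. In particular, the sufficient condition for convergence relaxes from $\delta_{3s}<0.362$ to $\delta_{3s}<1/\sqrt5\approx0.447$.**

## I. Introduction

Network greedy pursuit (NGP) [1] learns a sparse signal from observations held at different nodes. Every node enlarges its support estimate, fits its data, averages the fit with those of its neighbors, prunes, and fits again. The main theorem of [1] bounds the error at a node in terms of the errors of its neighbors one iteration earlier.

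In this article, we prove that theorem by treating enlargement and pruning as the same operation. Each keeps the largest entries of an approximation to a sparse vector. In pruning, that vector is the signal. In enlargement, it is the part of the signal missed so far. Our contributions are the following:

1) We derive both inequalities of [1, Theorem 1], for arbitrary noise and every $\delta_{3s}<1$, from one identity and one elementary fact about largest entries. Both are proved here.
2) We obtain a better contraction factor and a weaker convergence condition from the same argument.

### A. Relation to Prior Work

The theorem is stated in [1] with its proof deferred to a longer version, which appeared as [2]. NGP builds on subspace pursuit (SP) [3], whose analysis already tracks the missed part of the signal. The closest earlier argument is the SP analysis of Song, Xia and Liu [4], which follows Foucart [5]. The companion paper [6] quotes lemmas of [4] along with a pruning lemma of [2]. We compare our proof with that route in Section III.

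Several of our ingredients are known. Lemma 2 is the standard thresholding argument of [5]; see also [7, Lemma 2.1]. The first bound of Lemma 1 appears in [4], [5] with a larger noise coefficient. Davenport and Wakin [8] viewed the residual correlations as an approximation to the missed part of the signal, without noise and with constant $\delta/(1-\delta)$. They also suggested that this view should simplify the analysis of SP. The sharper constant $\delta$ is available from Schur-complement arguments; see [9], [10]. What we add is the joint derivation of both least-squares bounds from identity (7), and the resulting proof for NGP.

### B. System Model, notations and preliminaries

Node $l\in\{1,\dots,L\}$ observes
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l,$$
where $\mathbf A_l\in\mathbb R^{M_l\times N}$, $M_l<N$, and the support $\mathcal T$ of $\mathbf x$ has at most $s$ elements. The network matrix $\mathbf H=\{h_{l,r}\}$ is doubly stochastic, with $h_{l,r}=0$ unless $r$ lies in the neighborhood $\mathcal N_l$.

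We write $\|\cdot\|$ for the $\ell_2$ norm, $(\cdot)^t$ for the transpose and $(\cdot)^\dagger$ for the pseudo-inverse. The vector $\mathbf z_{\mathcal S}$ equals $\mathbf z$ on $\mathcal S$ and zero elsewhere, and $\mathbf A_{\mathcal S}$ is the sub-matrix with columns in $\mathcal S$. The set $\mathtt{supp}(\mathbf z,s)$ indexes $s$ entries of $\mathbf z$ of largest magnitude, with ties broken arbitrarily. The *fit on* $\mathcal S$ is the vector equal to $\mathbf A_{\mathcal S}^\dagger\mathbf y$ on $\mathcal S$ and zero elsewhere. The fit on $\emptyset$ is $\mathbf 0$.

Let $\delta_j$ be the least number such that
$$(1-\delta_j)\|\mathbf z\|^2\le\|\mathbf A_l\mathbf z\|^2\le(1+\delta_j)\|\mathbf z\|^2$$
for every $l$ and every $\mathbf z$ with at most $j$ non-zero entries. We assume $\delta_{3s}<1$, which the constants of [1] require, and put
$$\delta\triangleq\delta_{3s},\qquad \gamma\triangleq\sqrt{1-\delta^2}.$$

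Section II contains the algorithm and all proofs. Section III discusses the simplification, and Section IV concludes.

## II. Distributed Algorithm - NGP

Algorithm 1 restates NGP. Step 1 uses the most recently computed residual, which we index by $k-1$.

> **Algorithm 1** NGP [1], at node $l$
>
> *Initialization:* $\hat{\mathcal T}_{l,0}=\emptyset$, $\hat{\mathbf x}_{l,0}=\mathbf 0$, $\mathbf r_{l,0}=\mathbf y_l$
>
> *Iteration:* for $k=1,2,\dots$
> 1. $\grave{\mathcal T}_{l,k}\leftarrow\mathtt{supp}(\mathbf A_l^t\mathbf r_{l,k-1},s)$
> 2. $\tilde{\mathcal T}_{l,k}\leftarrow\grave{\mathcal T}_{l,k}\cup\hat{\mathcal T}_{l,k-1}$
> 3. $\tilde{\mathbf x}_{l,k}\leftarrow$ the fit on $\tilde{\mathcal T}_{l,k}$, using $\mathbf A_l,\mathbf y_l$
> 4. $\check{\mathbf x}_{l,k}\leftarrow\sum_{r\in\mathcal N_l}h_{l,r}\tilde{\mathbf x}_{r,k}$
> 5. $\hat{\mathcal T}_{l,k}\leftarrow\mathtt{supp}(\check{\mathbf x}_{l,k},s)$
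> 6. $\hat{\mathbf x}_{l,k}\leftarrow$ the fit on $\hat{\mathcal T}_{l,k}$, using $\mathbf A_l,\mathbf y_l$
> 7. $\mathbf r_{l,k}\leftarrow\mathbf y_l-\mathbf A_l\hat{\mathbf x}_{l,k}$

**Main result:** Let $m_{l,k}\triangleq\|\mathbf x_{\hat{\mathcal T}_{l,k}^c}\|$ be the norm of the missed part of the signal, and let
$$\rho\triangleq\frac{2\delta}{\sqrt{1-\delta^2}},\qquad \tau\triangleq\frac{2+\sqrt2}{\sqrt{1-\delta}}.$$

**Theorem 1:** For every node $l$ and every $k\ge1$,
$$m_{l,k}\le\sum_{r\in\mathcal N_l}h_{l,r}\big(\rho\, m_{r,k-1}+\tau\|\mathbf e_r\|\big),\tag{1}$$
$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le\frac{m_{l,k}}{\gamma}+\frac{\|\mathbf e_l\|}{\sqrt{1-\delta}}.\tag{2}$$
In particular, the inequalities of [1, Theorem 1] hold:
$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le\sum_{r\in\mathcal N_l}h_{l,r}\big(c_1\|\mathbf x-\hat{\mathbf x}_{r,k-1}\|+c_2\|\mathbf e_r\|\big)+c_3\|\mathbf e_l\|,\tag{3}$$
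$$m_{l,k}\le\sum_{r\in\mathcal N_l}h_{l,r}\big(c_1m_{r,k-1}+c_4\|\mathbf e_r\|\big),\tag{4}$$
where
$$c_1=\frac{\delta\sqrt{2(3-\delta^2)}}{1-\delta^2},\qquad c_2=\frac{\sqrt2\,(c_5+c_6)}{\gamma},\qquad c_3=\frac{\sqrt{1+\delta_{2s}}}{1-\delta},$$
$$c_4=\sqrt2\,(c_5+c_6)+c_1c_3,\qquad c_5=\frac{\sqrt{2(1-\delta)}+\sqrt{1+\delta}}{1-\delta},\qquad c_6=\sqrt{1+\delta}.$$

In [1], inequality (4) is printed without the weights. That form follows because $h_{l,r}\le1$.

The proof uses one lemma for fitting and one for selecting. The first holds at any node, so we drop the node index.

**Lemma 1:** Let $\mathcal S\cup\mathcal T\subseteq\mathcal U$ with $|\mathcal U|\le3s$, and let $\bar{\mathbf x}$ be the fit on $\mathcal S$. Define the missed part, the error and the residual correlations by
$$\mathbf u=\mathbf x_{\mathcal S^c},\qquad \mathbf v=\mathbf x-\bar{\mathbf x},\qquad \mathbf g=\big(\mathbf A^t(\mathbf y-\mathbf A\bar{\mathbf x})\big)_{\mathcal U}.$$
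Then
$$\gamma\|\mathbf v\|\le\|\mathbf u\|+\sqrt{1+\delta}\,\|\mathbf e\|,\tag{5}$$
$$\|\mathbf u-\mathbf g\|\le\delta\|\mathbf u\|+\sqrt{1+\delta}\,\|\mathbf e\|.\tag{6}$$

*Proof.* Discard the coordinates and columns outside $\mathcal U$, so that the eigenvalues of $\mathbf A^t\mathbf A$ lie in $[1-\delta,1+\delta]$. With the sets fixed, $\mathbf u,\mathbf v,\mathbf g$ are linear in $(\mathbf x,\mathbf e)$. By the triangle inequality, it suffices to treat $\mathbf e=\mathbf 0$ and $\mathbf x=\mathbf 0$ separately.

If $\mathbf e=\mathbf 0$, then $\mathbf g=\mathbf A^t\mathbf A\mathbf v$, so $\|\mathbf v-\mathbf g\|\le\delta\|\mathbf v\|$. The normal equations give $\mathbf g_{\mathcal S}=\mathbf 0$. Since $\mathbf u=\mathbf v_{\mathcal S^c}$, we get $\mathbf g^t\mathbf u=\mathbf g^t\mathbf v$, and hence
$$\|\mathbf u\|^2-\|\mathbf u-\mathbf g\|^2=\|\mathbf v\|^2-\|\mathbf v-\mathbf g\|^2.\tag{7}$$
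The right side is at least $\gamma^2\|\mathbf v\|^2$, which gives (5). It is therefore also at least $\gamma^2\|\mathbf u\|^2$, which gives (6).

If $\mathbf x=\mathbf 0$, then $\mathbf u=\mathbf 0$ and $\|\mathbf v\|=\|\mathbf A_{\mathcal S}^\dagger\mathbf e\|\le\|\mathbf e\|/\sqrt{1-\delta}$, which is (5). The least-squares residual has norm at most $\|\mathbf e\|$, so $\|\mathbf g\|\le\sqrt{1+\delta}\,\|\mathbf e\|$, which is (6). ∎

**Lemma 2:** If $\mathbf u$ is supported in $\mathcal T$ and $\mathcal S=\mathtt{supp}(\mathbf z,s)$, then
$$\|\mathbf u_{\mathcal S^c}\|\le\sqrt2\,\|(\mathbf u-\mathbf z)_{\mathcal S\cup\mathcal T}\|.$$

*Proof.* Since $|\mathcal T|\le s$, the choice of $\mathcal S$ gives $\|\mathbf z_{\mathcal T\setminus\mathcal S}\|\le\|\mathbf z_{\mathcal S\setminus\mathcal T}\|=\|(\mathbf u-\mathbf z)_{\mathcal S\setminus\mathcal T}\|$. Thus
$$\|\mathbf u_{\mathcal S^c}\|=\|\mathbf u_{\mathcal T\setminus\mathcal S}\|\le\|(\mathbf u-\mathbf z)_{\mathcal T\setminus\mathcal S}\|+\|(\mathbf u-\mathbf z)_{\mathcal S\setminus\mathcal T}\|\le\sqrt2\,\|(\mathbf u-\mathbf z)_{\mathcal S\cup\mathcal T}\|.\qquad∎$$

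*Proof of Theorem 1.* At node $r$, put $\eta_r=\sqrt{1+\delta}\,\|\mathbf e_r\|$ and $\mathcal U=\mathcal T\cup\tilde{\mathcal T}_{r,k}$, so that $|\mathcal U|\le3s$. Take $\mathbf u,\mathbf g$ from Lemma 1 with $\mathcal S=\hat{\mathcal T}_{r,k-1}$. Lemma 2 for step 1, followed by (6), gives
$$\|\mathbf x_{\tilde{\mathcal T}_{r,k}^c}\|=\|\mathbf u_{\grave{\mathcal T}_{r,k}^c}\|\le\sqrt2\,\|\mathbf u-\mathbf g\|\le\sqrt2\,(\delta\, m_{r,k-1}+\eta_r).$$
Lemma 2 for step 5, convexity of the norm for step 4, and (5) for step 3 give
$$m_{l,k}\le\sqrt2\,\|\mathbf x-\check{\mathbf x}_{l,k}\|\le\sqrt2\sum_{r\in\mathcal N_l}h_{l,r}\|\mathbf x-\tilde{\mathbf x}_{r,k}\|\le\frac{\sqrt2}{\gamma}\sum_{r\in\mathcal N_l}h_{l,r}\big(\|\mathbf x_{\tilde{\mathcal T}_{r,k}^c}\|+\eta_r\big).$$
Substituting the first display into the second proves (1). Inequality (2) is (5) for step 6.

It remains to compare constants. From $2(3-\delta^2)\ge4$ and $c_5\ge(\sqrt2+1)/\sqrt{1-\delta}=\tau/\sqrt2$, we have
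$$\rho\le\rho/\gamma\le c_1,\qquad \tau/\gamma\le c_2,\qquad 1/\sqrt{1-\delta}\le c_3,\qquad \tau\le c_4.\tag{8}$$
So (1) implies (4). Inserting (1) into (2) and using $m_{r,k-1}\le\|\mathbf x-\hat{\mathbf x}_{r,k-1}\|$ gives (3). ∎

The other two results of [1] now follow. The first is the only place where the column sums of $\mathbf H$ are used.

**Corollary 1:** For every $k\ge1$,
$$\sum_{l=1}^L\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le c_1\sum_{l=1}^L\|\mathbf x-\hat{\mathbf x}_{l,k-1}\|+(c_2+c_3)\sum_{l=1}^L\|\mathbf e_l\|,$$
$$\sum_{l=1}^Lm_{l,k}\le c_1\sum_{l=1}^Lm_{l,k-1}+c_4\sum_{l=1}^L\|\mathbf e_l\|.$$

*Proof.* As in [1], sum (3) and (4) over $l$ and use $\sum_lh_{l,r}=1$. ∎

The next statement contains [1, Theorem 2] and extends its range. Write $\|\mathbf e\|_{\max}=\max_l\|\mathbf e_l\|$.

**Theorem 2:** If $\delta<1/\sqrt5$, then for every $l$ and every $k\ge1$,
$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le\frac{\rho^k}{\gamma}\|\mathbf x\|+\left(\frac{\tau}{\gamma(1-\rho)}+\frac1{\sqrt{1-\delta}}\right)\|\mathbf e\|_{\max}.\tag{9}$$
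In particular, if $\delta<0.362$ and $\|\mathbf x\|>\|\mathbf e\|_{\max}>0$, then
$$\|\mathbf x-\hat{\mathbf x}_{l,k^*}\|\le\left(1+\frac{c_2+c_3}{1-c_1}\right)\|\mathbf e\|_{\max}\quad\text{for}\quad k^*=\left\lceil\frac{\log(\|\mathbf x\|/\|\mathbf e\|_{\max})}{\log(1/c_1)}\right\rceil.$$

*Proof.* The condition $\delta<1/\sqrt5$ is equivalent to $\rho<1$. Starting from $m_{l,0}=\|\mathbf x\|$, induction with (1) gives
$$\max_l m_{l,k}\le\rho^k\|\mathbf x\|+\frac{\tau}{1-\rho}\|\mathbf e\|_{\max}.$$
Then (2) yields (9).

If $\delta<0.362$, then $3\delta^4-8\delta^2+1>0$, which is equivalent to $c_1<1$. Also $c_1>0$, because $M_l<N$ rules out orthonormal columns. By (8), the right side of (9) is at most $c_1^k\|\mathbf x\|+\frac{c_2+c_3}{1-c_1}\|\mathbf e\|_{\max}$. Finally, $c_1^{k^*}\|\mathbf x\|\le\|\mathbf e\|_{\max}$. ∎

*Remark:* Take $\delta_{2s}=\delta_{3s}=0.2$ and $\|\mathbf x\|=100\|\mathbf e\|_{\max}$. The guarantee of [1] is $15.62\|\mathbf e\|_{\max}$ after seven iterations, while (9) gives less than $8.2\|\mathbf e\|_{\max}$ after six.

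## III. Discussion

The text of [2] was not available to us, so we compare with the route through the lemmas of [4] and [6]. That route splits the missed indices into those never selected and those selected but pruned. If $D$ is the previous error, it bounds the two parts by
$$\sqrt2\,(\delta D+c_6\|\mathbf e\|)\qquad\text{and}\qquad\sqrt2\,\big(\sqrt2\,\delta D/\gamma+c_5\|\mathbf e\|\big).$$
A lemma on sums of squares then merges them into $\gamma(c_1D+c_2\|\mathbf e\|)$, which reproduces the constants of [1] exactly. The present proof removes three parts of that argument. Lemma numbers for [4] refer to its arXiv version.

1) *The identification lemma.* In [4], steps 1 and 2 require Lemma 6, which is proved in its own appendix and bounds the missed part by the full error $\mathbf v$. That error can have $2s$ non-zero entries while step 1 selects only $s$, so the thresholding bound does not apply to it directly. Identity (7) replaces $\mathbf v$ by the $s$-sparse vector $\mathbf u$. Identification then becomes an instance of the lemma already needed for pruning. The same identity gives the least-squares error bound, so no separate RIP estimate for a projected matrix or Schur complement, as in [8]–[10], is required.

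2) *The implicit inequality for a noisy fit.* The usual least-squares estimate has the unknown error on both sides, together with the noise, and must be solved for that error; see [4, Lemma 5] and [7, Lemmas 3.1 and 3.2]. Here linearity separates the noise before anything is squared.

3) *The splitting and merging of missed indices.* Lemma 2 is applied once to the whole averaged vector. It does not matter which neighbor selected which index, and the lemma on sums of squares [4, Lemma 3] is not needed.

By (8), these removals cost nothing in any of the constants $c_1,\dots,c_4$.

## IV. Conclusion

We proved the NGP recurrence inequalities from a least-squares identity and the standard thresholding argument. The proof is self-contained and covers the full range of the original statement. It also lowers the contraction factor for the missed part of the signal to $2\delta_{3s}/\sqrt{1-\delta_{3s}^2}$, giving convergence for $\delta_{3s}<1/\sqrt5$. We do not claim that this threshold is optimal.

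## References

[1] A. Zaki, A. Venkitaraman, S. Chatterjee, and L. K. Rasmussen, "Distributed greedy sparse learning over doubly stochastic networks," in *Proc. European Signal Processing Conf. (EUSIPCO)*, 2017.

[2] A. Zaki, A. Venkitaraman, S. Chatterjee, and L. K. Rasmussen, "Greedy sparse learning over network," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, no. 3, 2018.

[3] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[4] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

[5] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[6] A. Zaki, P. P. Mitra, L. K. Rasmussen, and S. Chatterjee, "Estimate exchange over network is good for distributed hard thresholding pursuit," *Signal Process.*, vol. 156, pp. 1–11, 2019. arXiv:1709.07731.

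[7] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451, 2020.

[8] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010. arXiv:0909.0083.

[9] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.

[10] K. Lee, Y. Bresler, and M. Junge, "Oblique pursuits for compressed sensing," arXiv:1207.2681, 2012.
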